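# Limits of Lipschitz-Certified Conformal Prediction via Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *lip-rcp* method of Massena et al. (2025) builds robust conformal sets from a 1-Lipschitz backbone and a linear head, by allowing each logit to move by the attack budget $\epsilon$. We study how small these sets can be made. Inputs lie on the lattice $r\mathbb Z^d$, each has at most $k$ plausible labels out of $K$, and $t=\epsilon\sqrt{2k}/r\ge1$. For the worst such distribution, we optimize over all 1-Lipschitz backbones, all heads with rows of norm at most one, and all rank-based scores. The optimal mean set size has order $\min\{K,kt^2\}$ for $d=1$, and order $\min\{K,ke^{\pi t^2}\}$, up to a factor $t^4$, for $d=2$. For $d\ge3$, it jumps from $O(k)$ to $\Omega(K)$ exactly when $t^2$ crosses the expected number of visits of simple random walk to its starting point. In contrast, separate 1-Lipschitz logits give size at most $k$ for every $\epsilon<r$. For arbitrary scores, a high-dimensional example still forces size $K^{1-O(1/t^2)}$, up to a constant factor.

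## 1. Introduction

Conformal Prediction (CP) turns a classifier into a set predictor with guaranteed coverage. Robust CP preserves this guarantee under bounded input perturbations, at the price of larger sets.

Massena et al. (2025) obtain robust sets at almost no computational cost. Their networks consist of a 1-Lipschitz feature extractor, or backbone, and a linear layer that keeps each logit 1-Lipschitz. On ImageNet, they report a mean set size of 111 at $\epsilon=0.02$. They ask whether the approach extends to larger budgets.

One may hope to get there with larger backbones, better training or a better score. We prove a limit to these improvements. All labels draw on the Lipschitz budget of one backbone. Raising a logit at one input consumes part of this budget, and the cost can be reduced by spreading the rise over nearby inputs. Whether it can be reduced indefinitely depends on whether random walk on the data is recurrent.

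Our contributions are the following.

1. For any connected graph of inputs, we construct a distribution on which every such network obeys a lower bound in terms of effective resistance. For rank-based scores, it limits both robust set sizes and the certified coverage of vanilla CP.
2. On lattices, we give a backbone that nearly matches this bound in dimensions one and two. In every dimension $d\ge3$, the two bounds identify the exact critical budget. The sigmoid score of Massena et al. attains it.
3. On a high-dimensional example, we prove a weaker bound, polynomial in $K$, that holds for every score.

## 2. Background and Related Works

### 2.1. Split Conformal Prediction

The label space is $[K]=\{1,\dots,K\}$, and the risk level $\alpha\in(0,1)$ is fixed. Given logits $f:\mathbb R^d\to\mathbb R^K$, a score $\psi:\mathbb R^K\times[K]\to\mathbb R$ and a threshold $q$, the vanilla prediction set is
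$$C(x)=\{y:\psi(f(x),y)\le q\}.$$
Split CP selects $q$ on calibration data so that $\mathbb P(Y\in C(X))\ge1-\alpha$ (Vovk et al., 2005).

**Definition 2.1 (Rank-based score).** A score is *rank-based* if it is unchanged when the logits and the label are permuted together, and if $z_{y'}\ge z_y$ implies $\psi(z,y')\le\psi(z,y)$.

This covers the softmax score, top-$j$ rules and cumulative-probability scores. It also covers the sigmoid score $1-\mathrm{sigmoid}((z_y-b)/T)$ of Massena et al.

### 2.2. Lipschitz Certificates

**Definition 2.2 (Network).** In this paper, a *network* is a map
$$f_y(x)=\langle w_y,\phi(x)\rangle+b_y,\qquad \|w_y\|\le1,$$
where $\phi:\mathbb R^d\to\mathbb R^p$ is any 1-Lipschitz map for the Euclidean norms, and $p$ is arbitrary.

An attack of Euclidean norm at most $\epsilon>0$ moves each logit by at most $\epsilon$. The resulting *conservative* and *restrictive* sets are
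$$\overline C(x)=\{y:\psi(z,y)\le q\text{ for some }z\text{ with }\|z-f(x)\|_\infty\le\epsilon\},$$
$$\underline C(x)=\{y:\psi(z,y)\le q\text{ for all }z\text{ with }\|z-f(x)\|_\infty\le\epsilon\}.$$
Robust CP outputs $\overline C$. The audit of vanilla CP uses $\mathbb P(Y\in\underline C(X))$ as a lower bound on coverage under attack.

The sigmoid and softmax sets of Massena et al. contain $\overline C$, and the sigmoid set of their Appendix E.2 equals it. Our lower bounds therefore apply to all of them.

### 2.3. Related Works

**Robust CP.** Other constructions use randomized smoothing (Gendler et al., 2022; Zargarbashi et al., 2024; 2025) or formal verification (Jeary et al., 2024). Like Massena et al., they prove coverage and assess set sizes mainly by experiment. We know of no earlier lower bound on robust set size that holds over all Lipschitz backbones.

**Lipschitz classifiers.** For single-label prediction, Lipschitz certification is complete over the class of all Lipschitz functions, though not over piecewise-linear ones (Leino, 2023). Our obstruction concerns sets, and holds for unrestricted backbones.

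**Margins of embeddings.** The closest work is that of Bangachev et al. (2026), which follows Forster et al. (2003). They show that unit vectors representing all $k$-subsets of $[K]$ without error have optimal margin $(1+o_k(1))/(2\sqrt k)$ when $k=o(K)$. The scale $k^{-1/2}$ is thus known. In our problem, features are unbounded and are constrained only by the input geometry. We also allow a constant fraction of errors, which is necessary to prove that sets have size $\Omega(K)$.

**Tools.** Herbster and Pontil (2006) use effective resistance as a squared dual norm in margin bounds. Our Lemma A.1 follows the coordinate-by-coordinate scheme of the contraction principle (Ledoux and Talagrand, 1991), with a different one-coordinate step. Section 5 combines a variant of Zhang's (2002) covering bound with the list version of Fano's inequality, which Correia et al. (2024) applied to CP.

**Paper Outline.** Section 3 states the main theorem and the resistance bound. Section 4 constructs the backbone, and Section 5 treats arbitrary scores. Proofs are in the appendices.

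## 3. Lower Bounds for Certified Prediction Sets

### 3.1. Setting: Few Plausible Labels on a Lattice

Fix $r>0$ and $1\le k\le K$. Let $\mathcal P_d$ be the class of distributions of $(X,Y)$ on $r\mathbb Z^d\times[K]$ that admit lists $S(x)\subseteq[K]$ with
$$|S(x)|\le k\ \text{ for all }x,\qquad \mathbb P(Y\in S(X))>1-\alpha.$$

These distributions have small robust sets. Let $A_y=\{x\in r\mathbb Z^d:y\in S(x)\}$, and consider the logits
$$f^\star_y(x)=\max\{0,\ r-\mathrm{dist}(x,A_y)\}.\tag{1}$$
Each is 1-Lipschitz. Thresholding them at $r$ gives $\overline C(x)=S(x)$ on the lattice for every $\epsilon<r$.

We compare this benchmark with the best network. Set
$$\mathrm{Size}_d=\sup_{P\in\mathcal P_d}\ \inf_{f,\psi,q}\ \mathbb E_P|\overline C(X)|,\qquad t=\frac{\epsilon\sqrt{2k}}{r}.$$
The infimum runs over networks, rank-based scores and thresholds with $P(Y\in C(X))\ge1-\alpha$. All three may depend on $P$ and $\epsilon$.

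Let $G_d$ be the expected number of visits of simple random walk on $\mathbb Z^d$ to its starting point, counting time zero. By Pólya's theorem, it is finite exactly when $d\ge3$. Moreover, $G_3\approx1.516$ and $G_d\to1$ as $d\to\infty$ (Montroll, 1956).

**Theorem 3.1.** *If $t<1$, then $\mathrm{Size}_d\le k$ for every $d$. For $t\ge1$, the following hold, with constants $c,c'>0$ depending only on $\alpha$.*

*(a) In dimension one,*
$$c\min\{K,kt^2\}\le\mathrm{Size}_1\le\min\{K,3kt^2\}.$$

*(b) In dimension two,*
$$c\,t^{-4}\min\{K,ke^{\pi t^2}\}\le\mathrm{Size}_2\le\min\{K,c'ke^{\pi t^2}\}.$$

*(c) Let $d\ge3$. If $t^2<G_d$, then $\mathrm{Size}_d/k$ is bounded by a constant depending only on $d$ and $t$. If $t^2>G_d$ is fixed, then*
$$\liminf_{K/k\to\infty}\frac{\mathrm{Size}_d}{K}\ \ge\ \frac{1-\alpha}{12}\Big(1-\frac{\sqrt{G_d}}{t}\Big)^2.$$

*All upper bounds are achieved with the sigmoid score.*

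The proof, in Appendix D, combines Theorem 3.2 and Proposition 4.1 below.

**Interpretation.** For $d\ge3$, the critical budget is exactly
$$\epsilon_c=r\sqrt{G_d/(2k)}.$$
For $d=3$ and $k=100$, this is about $0.087\,r$, whereas (1) works up to $r$. Since $G_d\to1$, the value $r/\sqrt{2k}$ is the exact dimension-free threshold. No rank-based score has a larger critical budget than the sigmoid.

### 3.2. A Bound from Effective Resistance

Let $(V,E)$ be a connected graph on $N$ points of $\mathbb R^d$ whose edges have Euclidean length at most $r$. Give each edge unit conductance, and let $R(u,v)$ be the effective resistance. Define
$$\bar R=\frac1{N^2}\sum_{u,v\in V}R(u,v),\qquad \Gamma=\frac{|E|\,\bar R}{N}.$$

Suppose that $n=kN\le K$. We call the elements of $V\times[k]$ *slots*. An *arrangement* is a bijection $a$ from the slots to $[n]$. Choose pairwise disjoint translates $V+v_a$, one for each arrangement.

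The distribution $P_V$ draws an arrangement $a$ and a slot $(u,i)$, uniformly and independently, and returns
$$X=u+v_a,\qquad Y=a(u,i).$$
Each input thus has exactly $k$ possible labels.

**Theorem 3.2.** *Let $(X,Y)\sim P_V$, and let $Y'$ be independent and uniform on $[n]$. Every network satisfies*
$$\mathbb P\big(f_Y(X)-f_{Y'}(X)<\epsilon\big)\ \ge\ \delta_0:=\max\Big\{\frac1{12}\Big(1-\frac{\sqrt\Gamma}{t}\Big)_+^2,\ \ \frac14-\frac{\sqrt\Gamma}{2t}\Big\}.$$

**Corollary 3.3.** *Under $P_V$, every network, rank-based score and threshold satisfy*
$$\mathbb P(Y\notin C(X))+\frac{\mathbb E|\overline C(X)|}{n}\ge\delta_0,\tag{2}$$
$$\mathbb P(Y\notin\underline C(X))+\frac{\mathbb E|C(X)|}{n}\ge\delta_0.\tag{3}$$

The proofs are in Appendices A and B. Both inequalities can be averaged over training and calibration data, so they also apply to split CP with any sample size.

**Interpretation.** To treat every $\alpha$, the proof of Theorem 3.1 adds label noise of mass just below $\alpha$. No noise is needed when $\alpha<1/4$ and $t/\sqrt\Gamma$ is large, since (2) then gives
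$$\mathbb E|\overline C(X)|\ge n\Big(\frac14-\alpha-\frac{\sqrt\Gamma}{2t}\Big).$$

Inequality (3) limits the audit. If vanilla sets have mean size at most $k$, their certified coverage is at most $3/4+1/N+\sqrt\Gamma/(2t)$. Yet when $P_V$ lies on the lattice, the network $f^\star/\sqrt K$, thresholded at $r/(2\sqrt K)$, returns exactly the $k$ possible labels under every attack smaller than $r/2$. Its true coverage under these attacks is one.

## 4. A Backbone from the Green Function

Let $B_m=\{-m,\dots,m\}^d$. Let $H(z)$ be the expected number of visits to the origin by simple random walk started at $z$ and killed outside $B_m$. Put $g_m=H(0)$ and $h=H/g_m$. Then $0\le h\le1$, $h(0)=1$, and $h$ vanishes outside $B_m$.

We give each label one feature, and place a copy of $h$ wherever that label is plausible. For $u\in\mathbb Z^d$, set
$$\phi_y(ru)=\tau\max_{z:\,y\in S(rz)}h(u-z),\qquad \tau=r\sqrt{\frac{g_m}{2k}},\tag{4}$$
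where an empty maximum is zero.

**Proposition 4.1.** *For any lists of size at most $k$, the map (4) extends to a 1-Lipschitz backbone. Use the identity head and the sigmoid score, thresholded at the logit value $\tau$. If $g_m>t^2$, then every $x\in r\mathbb Z^d$ satisfies*
$$S(x)\subseteq C(x),\qquad |\overline C(x)|\le k(2m+1)^d.$$

The proof is in Appendix C.

**Calibration.** Split CP selects the logit threshold $\tau$ whenever at least $\lceil(n_{\rm cal}+1)(1-\alpha)\rceil$ of the $n_{\rm cal}$ calibration labels belong to their lists. For i.i.d. data from a fixed $P\in\mathcal P_d$, Hoeffding's inequality shows that this fails with probability exponentially small in $n_{\rm cal}$.

## 5. Beyond Rank-Based Scores

An unrestricted score escapes Theorem 3.1 when $K\ge d$: the logits can copy the input coordinates, and the score can look up the list. In high dimension, even such scores cannot recover small sets.

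Let $K=km$, and identify the labels with $[k]\times[m]$. Index the vertices $x_a$ of a regular simplex of side $r$ by $a\in[m]^k$. Draw $a$ and $i\in[k]$ uniformly and independently, and set $X=x_a$ and $Y=(i,a_i)$. Logits defined as in (1) again give sets of size $k$ for every $\epsilon<r$.

**Theorem 5.1.** *On this distribution, take any network, any score and any threshold with $\mathbb P(Y\in C(X))\ge1-\alpha$. Then*
$$\mathbb E|\overline C(X)|\ \ge\ K\Big(4\,(4K)^{2/t^2}\Big)^{-1/(1-\alpha)}.$$

The proof is in Appendix E. Once $t^2>2/(1-\alpha)$, set sizes grow polynomially with $K$, even if the score is itself a trained model.

## 6. Discussion

**Conclusion.** With a linear head, a rank-based score and the certificate of Section 2.2, worst-case lattice data impose a limit that no backbone removes. In dimension at least three, this limit is a sharp threshold set by the Green function of random walk. Certifying each logit's own Lipschitz constant, without factoring through the backbone, removes the obstruction, as (1) shows. This quantifies a possible benefit of the tighter Lipschitz estimation suggested by Massena et al.

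**Limitations and future work.** Our hard distributions have very large supports, and we make no claim about how close image datasets are to these limits. The upper bound uses a general Lipschitz map rather than a particular orthogonal architecture. For scores that couple the logits, certificates that exploit the joint geometry of the rows $w_y$ fall outside our analysis. The factor $t^4$ in dimension two and the critical case $t^2=G_d$ remain open.

## References

- Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- Correia, A., Massoli, F. V., Louizos, C., and Behboodi, A. An information theoretic perspective on conformal prediction. NeurIPS, 2024.
- Forster, J., Schmitt, N., Simon, H. U., and Suttorp, T. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.
- Gendler, A., Weng, T.-W., Daniel, L., and Romano, Y. Adversarially robust conformal prediction. ICLR, 2022.
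- Herbster, M. and Pontil, M. Prediction on a graph with a perceptron. NeurIPS, 2006.
- Jeary, L., Kuipers, T., Hosseini, M., and Paoletti, N. Verifiably robust conformal prediction. arXiv:2405.18942, 2024.
- Lawler, G. F. *Intersections of Random Walks*. Birkhäuser, 1991.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Leino, K. Limitations of piecewise linearity for efficient robustness certification. arXiv:2301.08842, 2023.
- Massena, T., Andéol, L., Boissin, T., Mamalet, F., Friedrich, C., Serrurier, M., and Gerchinovitz, S. Efficient robust conformal prediction via Lipschitz-bounded networks. ICML, 2025. arXiv:2506.05434.
- Montroll, E. W. Random walks in multidimensional spaces, especially on periodic lattices. *J. SIAM*, 1956.
- Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.
- Zargarbashi, S. H., Akhondzadeh, M. S., and Bojchevski, A. Robust yet efficient conformal prediction sets. arXiv:2407.09165, 2024.
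- Zargarbashi, S. H., Akhondzadeh, M. S., and Bojchevski, A. One sample is enough to make conformal prediction robust. arXiv:2506.16553, 2025.
- Zhang, T. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A. Proof of Theorem 3.2

### A.1. A Comparison Lemma

A network may violate a few margin constraints by a very large amount, so we cannot simply average its margins. The next lemma handles such violations without losing a constant factor.

**Lemma A.1.** *Let $\sigma_1,\dots,\sigma_J$ be independent and uniform on $\mathbb Z_M$. Let $\mathcal F$ be a nonempty set, and let $U_j:\mathcal F\times\mathbb Z_M\to\mathbb R$ be bounded functions with $\sum_sU_j(\varphi,s)=0$ for all $\varphi$. For $\gamma>0$, define*
$$\Psi_j(\varphi,s)=\frac\gamma M\sum_{s'\ne s}\Big(2\cdot\mathbf 1\{U_j(\varphi,s)-U_j(\varphi,s')\ge\gamma\}-1\Big).$$
*Then*
$$\mathbb E\sup_{\varphi\in\mathcal F}\sum_j\Psi_j(\varphi,\sigma_j)\ \le\ \mathbb E\sup_{\varphi\in\mathcal F}\sum_jU_j(\varphi,\sigma_j).$$

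*Proof.* We replace $\Psi_j$ by $U_j$ one index at a time, conditioning on the other variables. Dropping the index, it suffices to show that, for every bounded $A:\mathcal F\to\mathbb R$,
$$\sum_s\sup_\varphi\,[A(\varphi)+\Psi(\varphi,s)]\le\sum_s\sup_\varphi\,[A(\varphi)+U(\varphi,s)].\tag{5}$$

Pick any $\varphi_s\in\mathcal F$ for each $s$. Call two distinct indices $s,s'$ *separated* if both
$$U(\varphi_s,s)-U(\varphi_s,s')\ge\gamma\quad\text{and}\quad U(\varphi_{s'},s')-U(\varphi_{s'},s)\ge\gamma.$$
Let $n_s$ count the indices separated from $s$. An unordered pair contributes $2\gamma/M$ to $\sum_s\Psi(\varphi_s,s)$ if it is separated, and at most zero otherwise. Hence
$$\sum_s\Psi(\varphi_s,s)\le\frac\gamma M\sum_sn_s.$$

Define a matrix $Q$ by $Q_{ss}=(1+n_s)/M$, $Q_{ss'}=0$ for separated pairs, and $Q_{ss'}=1/M$ for the remaining pairs. It is symmetric and its rows sum to one, so it is doubly stochastic. Since $U(\varphi_s,\cdot)$ sums to zero,
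$$\sum_{s'}Q_{ss'}U(\varphi_s,s')=\frac1M\sum_{s'\text{ separated from }s}\big(U(\varphi_s,s)-U(\varphi_s,s')\big)\ge\frac{\gamma n_s}M.$$
Using first the row sums and then the column sums of $Q$, we get
$$\sum_s[A(\varphi_s)+\Psi(\varphi_s,s)]\le\sum_{s,s'}Q_{ss'}[A(\varphi_s)+U(\varphi_s,s')]\le\sum_{s'}\sup_\varphi\,[A(\varphi)+U(\varphi,s')].$$
Taking the supremum over the $\varphi_s$ proves (5). ∎

### A.2. From Margins to Resistance

Let $L^+$ be the pseudoinverse of the graph Laplacian, so that $R(u,v)=L^+_{uu}+L^+_{vv}-2L^+_{uv}$. For $\varphi,Z:V\to\mathbb R^p$, put
$$\mathcal E(\varphi)=\sum_{\{u,v\}\in E}\|\varphi(u)-\varphi(v)\|^2,\qquad \|Z\|_*^2=\sum_{u,v}L^+_{uv}\langle Z(u),Z(v)\rangle.$$
If $\sum_uZ(u)=0$, then Cauchy–Schwarz and the formula for $R$ give
$$\Big|\sum_u\langle Z(u),\varphi(u)\rangle\Big|\le\sqrt{\mathcal E(\varphi)}\,\|Z\|_*,\qquad \|Z\|_*^2=-\frac12\sum_{u,v}R(u,v)\langle Z(u),Z(v)\rangle.\tag{6}$$

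Fix a network, and let $\delta$ be the probability in Theorem 3.2. The event $Y'=Y$ is contained in the event defining $\delta$. Therefore $\delta\ge1/n$ and, when $n\ge2$,
$$\mathbb P\big(f_Y(X)-f_{Y'}(X)<\epsilon\ \big|\ Y'\ne Y\big)\le\delta.\tag{7}$$

Let $\mathcal F=\{\varphi:V\to\mathbb R^p:\mathcal E(\varphi)\le|E|r^2\}$. For each arrangement $a$, the map $\phi_a(u)=\phi(u+v_a)$ belongs to $\mathcal F$.

In Steps 1–3, fix an integer $2\le M\le n$ and set $J=\lfloor n/M\rfloor$.

**Step 1: independent cyclic shifts.** Order the slots uniformly at random, and independently order the labels uniformly at random. Cut both lists into $J$ groups of length $M$ and a remainder. In group $j$, denote the slots by $\xi_{j,i}$, their vertices by $u_{j,i}$, and the labels by $y_{j,i}$, for $i\in\mathbb Z_M$.

Draw independent uniform shifts $\sigma_j\in\mathbb Z_M$ and set
$$a(\xi_{j,i})=y_{j,i+\sigma_j}.$$
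Match the remainders in order. Given the slot ordering and the shifts, $a$ is a uniform arrangement.

Let $\bar w_j=M^{-1}\sum_iw_{y_{j,i}}$, and define
$$U_j(\varphi,s)=\sum_i\big\langle w_{y_{j,i+s}}-\bar w_j,\ \varphi(u_{j,i})\big\rangle.$$
This function sums to zero over $s$, and it is bounded on $\mathcal F$ by (6). We apply Lemma A.1 with $\gamma=M\epsilon$, conditionally on the two orderings.

**Step 2: the left side of the lemma.** For $e\in\mathbb Z_M\setminus\{0\}$,
$$U_j(\phi_a,\sigma_j)-U_j(\phi_a,\sigma_j+e)=\sum_i\Big[f_{a(\xi_{j,i})}(u_{j,i}+v_a)-f_{a(\xi_{j,i+e})}(u_{j,i}+v_a)\Big].$$
The biases cancel because each label of the group appears once with each sign.

The pair $(\xi_{j,i},\xi_{j,i+e})$ is a uniform pair of distinct slots, independent of $a$. By (7), each bracket is below $\epsilon$ with probability at most $\delta$. By a union bound, the sum is at least $M\epsilon$ with probability at least $1-M\delta$. Thus
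$$\mathbb E\sup_{\varphi\in\mathcal F}\sum_j\Psi_j(\varphi,\sigma_j)\ge\mathbb E\sum_j\Psi_j(\phi_a,\sigma_j)\ge\epsilon J(M-1)(1-2M\delta).\tag{8}$$

**Step 3: the right side of the lemma.** Put $\zeta_{j,i}=w_{y_{j,i+\sigma_j}}-\bar w_j$ and $Z_j(u)=\sum_{i:\,u_{j,i}=u}\zeta_{j,i}$. Each $Z_j$ sums to zero over $V$. Given the orderings, the $Z_j$ are independent and centered. By (6) and Jensen's inequality,
$$\mathbb E\sup_{\varphi\in\mathcal F}\sum_jU_j(\varphi,\sigma_j)\le r\Big(|E|\sum_j\mathbb E\|Z_j\|_*^2\Big)^{1/2}.\tag{9}$$

Write $\kappa=n/(n-1)$. The vertices of two distinct uniform slots have mean resistance $\kappa\bar R$. The vertices $u_{j,i}$ are independent of the vectors $\zeta_{j,i}$, and $\sum_i\zeta_{j,i}=0$. Hence
$$\mathbb E\|Z_j\|_*^2=-\frac{\kappa\bar R}2\sum_{i\ne i'}\mathbb E\langle\zeta_{j,i},\zeta_{j,i'}\rangle=\frac{\kappa\bar R}2\,\mathbb E\sum_i\|\zeta_{j,i}\|^2.$$

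Since the rows have norm at most one, two independent uniform labels satisfy $\mathbb E\|w_y-w_{y'}\|^2\le2$. For two distinct uniform labels, the bound is $2\kappa$. Therefore
$$\mathbb E\sum_i\|\zeta_{j,i}\|^2=\frac1{2M}\sum_{i\ne i'}\mathbb E\|w_{y_{j,i}}-w_{y_{j,i'}}\|^2\le\kappa(M-1).$$

The right side of (9) is thus at most $\kappa r\sqrt{|E|\bar RJ(M-1)/2}$. Combine this with (8) and Lemma A.1. Since $|E|\bar R=\Gamma n/k$, we obtain
$$(1-2M\delta)\Big(1-\frac1n\Big)\sqrt{\frac{J(M-1)}n}\ \le\ \frac{\sqrt\Gamma}t.\tag{10}$$

**Step 4: choosing the group size.** For the first bound, let $\eta=1-\sqrt\Gamma/t$. We may assume $\eta\in(0,1]$. Suppose that $\delta<\eta^2/12$, so that also $1/n<\eta^2/12$.

Take $M=\lfloor1/\eta\rfloor+1$. Then $2\le M\le2/\eta\le n$, and
$$2M\delta<\frac\eta3,\qquad \frac1n<\frac\eta{12},\qquad \frac{JM}n\ge1-\frac Mn>1-\frac\eta6.$$
The left side of (10) is positive, and its square is at least
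$$\Big[\Big(1-\frac\eta3\Big)^2\Big(1-\frac\eta{12}\Big)^2\Big(1-\frac\eta6\Big)\Big]\Big(1-\frac1M\Big).$$
The bracket is positive and at least $1-\eta$, while $1-1/M>1-\eta$. The square therefore exceeds $(1-\eta)^2=\Gamma/t^2$, contradicting (10). Hence $\delta\ge\eta^2/12$.

For the second bound, we may assume $\delta<1/4$, which forces $n\ge5$. Take $M=2$. Then
$$\Big(1-\frac1n\Big)\sqrt{\frac Jn}\ge\frac45\sqrt{\frac25}>\frac12,$$
and (10) gives $1-4\delta\le2\sqrt\Gamma/t$. ∎

## B. Proof of Corollary 3.3

Suppose that $f_y(x)-f_{y'}(x)\le\epsilon$. We claim that
$$y\in C(x)\Rightarrow y'\in\overline C(x),\qquad y\in\underline C(x)\Rightarrow y'\in C(x).$$

If $f_{y'}(x)\ge f_y(x)$, both implications follow from monotonicity of the score and from $\underline C\subseteq C\subseteq\overline C$.

Otherwise, let $z$ be $f(x)$ with coordinates $y$ and $y'$ exchanged. Then $\|z-f(x)\|_\infty\le\epsilon$. By symmetry, $\psi(z,y')=\psi(f(x),y)$ and $\psi(z,y)=\psi(f(x),y')$. These identities give the first and second implication respectively.

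The event of Theorem 3.2 is therefore contained in $\{Y\notin C(X)\}\cup\{Y'\in\overline C(X)\}$. Since $\mathbb P(Y'\in\overline C(X))\le\mathbb E|\overline C(X)|/n$, this proves (2). The second implication proves (3) in the same way. ∎

## C. Proof of Proposition 4.1

**Step 1: increments of $h$.** For $v\in\mathbb Z^d$, let $D(v)=\sum_z(h(z+v)-h(z))^2$. Let $\Pi$ be the transition operator of the walk. On $B_m$ we have $(I-\Pi)H=\mathbf 1_{\{0\}}$, and $h$ vanishes elsewhere. For the coordinate vectors $e_i$, this gives
$$\sum_{i=1}^dD(e_i)=2d\,\langle h,(I-\Pi)h\rangle=\frac{2d}{g_m}.$$
By symmetry, $D(e_i)=2/g_m$ for each $i$.

The function $h$ is even in each coordinate, so Parseval's identity yields
$$D(v)=\frac2{(2\pi)^d}\int_{[-\pi,\pi]^d}|\hat h(\omega)|^2\Big(1-\prod_i\cos(v_i\omega_i)\Big)\,d\omega.$$
For $c_i\in[-1,1]$, we have $1-\prod_ic_i\le\sum_i(1-c_i)$. For integers $j$, we have $1-\cos(j\theta)\le j^2(1-\cos\theta)$. Hence
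$$D(v)\le\sum_iv_i^2D(e_i)=\frac{2\|v\|^2}{g_m}.$$

**Step 2: the Lipschitz bound.** We use $(\max_zs_z-\max_zs'_z)^2\le\sum_z(s_z-s'_z)^2$. Each list has at most $k$ labels, so
$$\|\phi(ru)-\phi(rv)\|^2\le k\tau^2D(u-v)\le r^2\|u-v\|^2.$$
By Kirszbraun's theorem, a 1-Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Step 3: the sets.** If $y\in S(ru)$, then $\phi_y(ru)=\tau$, so $y\in C(ru)$.

The condition $g_m>t^2$ means that $\tau>\epsilon$. Any $y\in\overline C(ru)$ then satisfies $\phi_y(ru)\ge\tau-\epsilon>0$, so it belongs to $S(rz)$ for some $z\in u+B_m$. There are at most $k(2m+1)^d$ such labels. ∎

## D. Proof of Theorem 3.1

**Step 1: upper bounds.** We apply Proposition 4.1 with the following standard values of $g_m$.

- In every dimension, $g_0=1$. This settles $t<1$.
- For $d=1$, gambler's ruin gives $g_m=m+1$. Take $m=\lfloor t^2\rfloor$.
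- For $d=2$, the Green function of a disc of radius $m$ at its center is $(2/\pi)\ln m+O(1)$ (Lawler, 1991, Theorem 1.6.6). The box contains the disc, so some $m=O(e^{\pi t^2/2})$ has $g_m>t^2$.
- For $d\ge3$, monotone convergence gives $g_m\uparrow G_d$. If $t^2<G_d$, some $m=m(d,t)$ suffices.

The bound $\mathrm{Size}_d\le K$ is immediate.

**Step 2: reduction to a box.** Let $V=r\{0,\dots,\ell-1\}^d$ with its nearest-neighbor edges, and write $\Gamma_\ell$ for its value of $\Gamma$. Assume $n=k\ell^d\le K$, and choose the translates defining $P_V$ inside the lattice.

For $\beta<\alpha$, give $P_V$ weight $1-\beta$. Give weight $\beta$ to one further lattice point $x_*$, whose label is uniform on $[n]$. This mixture belongs to $\mathcal P_d$.

At $x_*$, the coverage of $C$ is at most $|\overline C(x_*)|/n$. Together with (2), this shows that every admissible predictor satisfies, under the mixture,
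$$1-\alpha\le(1-\beta)(1-\delta_0)+\mathbb E|\overline C(X)|/n.$$
Letting $\beta\uparrow\alpha$ gives
$$\mathrm{Size}_d\ \ge\ \frac{1-\alpha}{12}\,k\ell^d\Big(1-\frac{\sqrt{\Gamma_\ell}}t\Big)_+^2.\tag{11}$$

**Step 3: resistance of a box.** Let $\lambda(\omega)=2\sum_i(1-\cos\omega_i)$. The Laplacian eigenvalues of the box are $\lambda(\pi j/\ell)$, for $j\in\{0,\dots,\ell-1\}^d$. Since $|E|\le dN$ and $\bar R=2\,\mathrm{tr}(L^+)/N$,
$$\Gamma_\ell\le\frac{2d}{\ell^d}\sum_{j\ne0}\frac1{\lambda(\pi j/\ell)}.\tag{12}$$
On $[0,\pi]^d$, we have $\lambda(\omega)\ge4\|\omega\|^2/\pi^2$ and $0\le\|\omega\|^2-\lambda(\omega)\le\|\omega\|^4/12$.

*Dimension one.* Here $\bar R=(\ell^2-1)/(3\ell)$, so $\Gamma_\ell\le\ell/3$. Taking $\ell=\lfloor\min\{K/k,t^2\}\rfloor$ in (11) proves (a).

*Dimension two.* The bounds on $\lambda$ give $1/\lambda(\omega)\le\|\omega\|^{-2}+\pi^2/48$. In the sum $\sum_{j\ne0}\|j\|^{-2}$, the axes and the point $(1,1)$ contribute $O(1)$. The other terms total at most the integral of $\|z\|^{-2}$ over the quarter annulus $1\le\|z\|\le\sqrt2\,\ell$, which is $(\pi/2)\ln(\sqrt2\,\ell)$. Thus (12) gives
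$$\Gamma_\ell\le\frac2\pi\ln\ell+c_0$$
for an absolute constant $c_0\ge0$. Choose
$$\ell=\max\Big\{1,\ \Big\lfloor\min\big\{\sqrt{K/k},\ e^{\pi(t^2-1-c_0)/2}\big\}\Big\rfloor\Big\}.$$
Then $\Gamma_\ell\le t^2-1$, also when $\ell=1$ because $\Gamma_1=0$. Hence $1-\sqrt{\Gamma_\ell}/t\ge1/(2t^2)$. Moreover,
$$K\ge k\ell^2\ge\tfrac14\min\{K,\ ke^{\pi(t^2-1-c_0)}\}.$$
Now (11) proves (b).

*Dimension at least three.* The right side of (12) is the integral of a step function on the cells $\pi(j+[0,1)^d)/\ell$, set to zero on the cell $j=0$. On every other cell, $\|\omega\|\le(1+\sqrt d)\|\pi j/\ell\|$. The step functions are therefore dominated by a constant multiple of $\|\omega\|^{-2}$, which is integrable for $d\ge3$. Dominated convergence and the Fourier formula for the Green function give
$$\limsup_{\ell\to\infty}\Gamma_\ell\le\frac{2d}{\pi^d}\int_{[0,\pi]^d}\frac{d\omega}{\lambda(\omega)}=G_d.$$
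Taking $\ell=\lfloor(K/k)^{1/d}\rfloor$ in (11) proves (c). ∎

## E. Proof of Theorem 5.1

**Step 1: a packing bound.** Let $\phi_1,\dots,\phi_n\in\mathbb R^p$ have pairwise distances at most $r$. Suppose that for all $j\ne j'$, some label $y$ has $|\langle w_y,\phi_j-\phi_{j'}\rangle|>\epsilon$. We show that
$$n\le2(4K)^{r^2/\epsilon^2}.\tag{13}$$

Put $\Lambda=2\ln(4K)/\epsilon^2$ and $F(z)=\sum_je^{-\Lambda\|\phi_j-z\|^2}$. Let $z_*$ maximize $F$. The mean squared distance of the points to their centroid is at most $r^2/2$. By Jensen's inequality,
$$F(z_*)\ge ne^{-\Lambda r^2/2}.$$

Let $\Phi,\Phi'$ be independent, each equal to $\phi_j$ with probability $\nu_j=e^{-\Lambda\|\phi_j-z_*\|^2}/F(z_*)$. For every $v$, the inequality $F(z_*+v)\le F(z_*)$ reads
$$\mathbb E\,e^{2\Lambda\langle\Phi-z_*,v\rangle}\le e^{\Lambda\|v\|^2}.$$
Hence $\mathbb E\,e^{2\Lambda\langle\Phi-\Phi',v\rangle}\le e^{2\Lambda\|v\|^2}$. With $v=\pm\epsilon w_y/2$, Markov's inequality gives
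$$\mathbb P\big(|\langle w_y,\Phi-\Phi'\rangle|>\epsilon\big)\le2e^{-\Lambda\epsilon^2/2}=\frac1{2K}.$$

A union bound over $y$ shows that $\mathbb P(\Phi=\Phi')\ge1/2$. On the other hand, $\mathbb P(\Phi=\Phi')\le\max_j\nu_j\le1/F(z_*)$. Thus $F(z_*)\le2$, and (13) follows.

**Step 2: few prediction sets suffice.** Scan the simplex vertices in nondecreasing order of $|\overline C(x)|$. Keep a vertex if its logits are more than $\epsilon$ away, in sup norm, from those of every vertex already kept. The number of kept vertices obeys (13).

Every vertex $x$ has a kept representative $\rho(x)$ with
$$\|f(x)-f(\rho(x))\|_\infty\le\epsilon,\qquad|\overline C(\rho(x))|\le|\overline C(x)|.$$
The random set $B=\overline C(\rho(X))$ contains $C(X)$, whatever the score. Hence $\mathbb P(Y\in B)\ge1-\alpha$ and $\mathbb E|B|\le\mathbb E|\overline C(X)|$. Since $r^2/\epsilon^2=2k/t^2$, the entropy of $B$ is at most $\ln2+(2k/t^2)\ln(4K)$.

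**Step 3: counting information.** The coordinates $a_1,\dots,a_k$ are independent, and the index of $Y$ is independent of $a$. Therefore
$$I(Y;B)=\frac1k\sum_{i=1}^kI(a_i;B)\le\frac{I(a;B)}k\le\ln2+\frac2{t^2}\ln(4K).$$

The label $Y$ is uniform. Under the product of the marginals of $Y$ and $B$, the event $\{Y\in B\}$ has probability $\mathbb E|B|/K$. The data-processing inequality applied to this event gives
$$I(Y;B)\ge(1-\alpha)\ln\frac K{\mathbb E|B|}-\ln2.$$
Combining the last two displays proves the theorem. ∎
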